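\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfeps}{\boldsymbol{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Noise-Preconditioned Sharpness-Aware Minimization: Provable Pruning and Generalization from Any Initialization}
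\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preconditioners are added to sharpness-aware minimization (SAM) to improve generalization, but their theory has mostly addressed convergence. This work proves that a preconditioner can rule out memorization. We introduce countSAM, which shapes the perturbation ball by a running estimate of the gradient noise. With radius $\rho$ and a fixed rate of injected noise, it reduces a two-layer ReLU network to $\mathcal{O}(1/\rho)$ live neurons on average, for every width, dataset and initialization. Deleting the other neurons barely changes the training predictions. The pruned network has generalization gap $\mathcal{O}(\sqrt{d\log n/(\rho n)})$ on $n$ samples from any distribution of bounded $d$-dimensional inputs. No weight decay, early stopping, or convergence assumption is needed. We also give a noisy-label problem and a common initialization from which countSAM approaches the Bayes risk, whereas per-example SAM has constant excess risk at every radius.
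\end{abstract}

\section{Introduction}
Overparameterized neural networks can fit random labels~\cite{zhang2017}, so their test error depends on which solution the optimizer selects. Sharpness-aware minimization (SAM)~\cite{foret2021} favors flat solutions by evaluating gradients at adversarially perturbed weights. Many variants reshape this perturbation~\cite{kwon2021,kim2022,bsam}. Zhang, Li and Giannakis~\cite{presam} organized such variants as preconditioned SAM (preSAM). They also proposed infoSAM, which divides each gradient entry by its estimated variance and performs well under label noise. Their theorem gives the same convergence rate for all objective preconditioners. It leaves open what a preconditioner can do for generalization.

The usual notions of flatness do not answer this, even for two-layer ReLU networks. Flat minima do generalize for bias-free networks on certain input distributions~\cite{wusu2023,wen2023}, for univariate inputs~\cite{qiao2024}, and for certain index models~\cite{vardhan2026}. With biases, however, an interpolant of least Hessian trace can give each example a neuron of its own and learn nothing~\cite{wen2023}. For inputs uniform on a ball, a bound on the top Hessian eigenvalue still allows a generalization gap of order $n^{-2/(d+1)}$~\cite{liang2025}. Both failures come from neurons that rarely fire. Guarantees for the iterates of SAM use further structure, such as a signal-plus-noise data model~\cite{chen2023} or a good reference model near the initialization~\cite{sun2026}. There is also a local analysis in which SAM destabilizes a particular memorizing solution~\cite{harwani2026}.

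\begin{table}[t]
\caption{Flatness and generalization in two-layer ReLU networks}
\centering
\tabcolsep=0.1cm
\begin{tabular}{llc}
\toprule
Networks & Inputs & Worst-case gap\\
\midrule
Least trace, no bias~\cite{wen2023} & hypercube & $\tilde{\mathcal O}(d/n)$\\
Least trace, with bias~\cite{wen2023} & hypercube & $\ge 1-n/2^d$\\
Bounded $\lambda_{\max}$~\cite{liang2025} & uniform on ball & $\Omega_d(n^{-2/(d+1)})$\\
\textbf{CountSAM, pruned} & any bounded & $\tilde{\mathcal O}(\sqrt{d/(\rho n)})$\\
\bottomrule
\end{tabular}
\label{tab.summary}
\end{table}

We show that the inverse-noise weighting behind infoSAM removes this obstacle when the noise is estimated from past steps; see Table~\ref{tab.summary}. A neuron that rarely fires has little gradient noise, and is therefore perturbed strongly when it does fire. As a result the adversary charges about the same price for every neuron in use, and training can pay for only boundedly many.

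The closest earlier observation is due to Andriushchenko et al.~\cite{lowrank}. They found experimentally that SAM deactivates ReLUs, and identified a term in the first-order expansion of one update that lowers preactivations. That argument does not bound the number of surviving neurons. The idea that a logarithmic flatness penalty removes units goes back to~\cite{hochreiter1997}, and generalization through compression to works such as~\cite{arora2018}. Here the compression is proved for the discrete stochastic algorithm itself, including all changes of activation pattern. We make three contributions.
\begin{enumerate}[leftmargin=.3cm]
\item[\textbullet] For diagonal preconditioners, we bound the time-averaged gain of the adversary by a constant that is free of the width and the data (Thm.~\ref{thm.gain}).
\item[\textbullet] We design countSAM, a preSAM instance whose gain counts parameters. It keeps $\mathcal O(1/\rho)$ neurons and generalizes from any initialization (Thm.~\ref{thm.main}). A variant covers all batch sizes under strong label noise (Thm.~\ref{thm.batch}).
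\item[\textbullet] We separate countSAM from SAM in test risk, and show that the order $1/\rho$ cannot be improved (Thm.~\ref{thm.sep}).
\end{enumerate}

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean or spectral norm, $z_+=\max\{z,0\}$, and $\bfe_i$ for the $i$th standard basis vector. Squares and absolute values of vectors are entrywise, $0/0:=0$, and $\sgn(0):=1$. The symbol $C_0$ denotes a universal constant that may differ between statements. The expectation $\E$ is over the algorithm with the training set $\mathcal D$ fixed, and $\E_{\mathcal D}$ is over $\mathcal D$.

\section{PreSAM Recap}
A two-layer ReLU network with $m$ neurons has parameters $\bfx=(u_j,\bfw_j)_{j=1}^m$ and output
\begin{equation*}
h(\bfx;\bfa)=\sum_{j=1}^m u_j\langle\bfw_j,\bfa\rangle_+,\qquad \bfa\in\mathbb R^d .
\end{equation*}
Gradients are taken in $\bfx$, and the ReLU derivative at zero is $0$. For a dataset $\mathcal D=\{\bfa_i,b_i\}_{i=1}^n$ with $n\ge2$ and a predictor $h$, let $R_n(h)=\frac1n\sum_i\ell(h(\bfa_i),b_i)$. For i.i.d.\ data, $R(h)$ is the population risk and $R^*$ is the Bayes risk.

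Given a stochastic gradient $\bfg_t(\cdot)$, abbreviate $\bfg_t=\bfg_t(\bfx_t)$. PreSAM~\cite{presam} maximizes $\langle\bfC_t\bfg_t,\bfeps\rangle$ over $\|\bfD_t\bfeps\|\le\rho$, and then descends:
\begin{equation}\label{eq.presam}
\bfeps_t=\rho\frac{\bfD_t^{-2}\bfC_t\bfg_t}{\|\bfD_t^{-1}\bfC_t\bfg_t\|},\qquad
\bfx_{t+1}=\bfx_t-\eta\,\bfg_t(\bfx_t+\bfeps_t).
\end{equation}
Objective preconditioning (OP) has $\bfD_t=\bfI$, constraint preconditioning (CP) has $\bfC_t=\bfI$, and SAM has both.

\textbf{Stochastic gradients.} Except in Sec.~\ref{sec.batch}, each step uses one example. As in label-noise training~\cite{blanc2020,damian2021}, we inject fresh noise. Fix $\kappa\in(0,1/2)$. Step $t$ draws $(\bfa,b)$ uniformly from $\mathcal D$, and independently draws $\xi_t\in\{0,1,-1\}$ with probabilities $1-2\kappa,\kappa,\kappa$. It uses
\begin{equation}\label{eq.oracle}
\bfg_t(\bfx)=\begin{cases}
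\ell'(h(\bfx;\bfa),b)\,\nabla h(\bfx;\bfa), & \xi_t=0,\\
\xi_t\,\nabla h(\bfx;\bfa), & \xi_t=\pm1 .
\end{cases}
\end{equation}
The mean of~\eqref{eq.oracle} is $1-2\kappa$ times the gradient of the training loss. For the absolute loss, $\xi_t=\pm1$ amounts to replacing the label by a distant outlier. Any positive rate $\kappa$ is allowed.

\section{A unifying bound on the adversary}
This section bounds how much a preSAM adversary can gain over a training run. The proofs of all results are in the appendices.

\subsection{The average gain is bounded}
\begin{assumption}\label{as.data}
Every input satisfies $1/2\le\|\bfa\|\le1$.
\end{assumption}
\begin{assumption}\label{as.loss}
For every $b$, the loss $\ell(\cdot,b)$ is convex and $1$-Lipschitz, and attains its minimum value $0$ in $[-M,M]$. We write $\ell'$ for a fixed choice of subgradient.
\end{assumption}
\begin{assumption}\label{as.pre}
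The matrices $\bfC_t\succeq0$ and $\bfD_t\succ0$ are diagonal and determined by the past and $|\bfg_t|$. Also, $\|\bfD_t^{-1}\|\le D_0$.
\end{assumption}

As.~\ref{as.data} covers networks with biases on raw inputs $\bfa'$ in the unit ball, by taking $\bfa=(\bfa',1)/\sqrt2$. As.~\ref{as.loss} covers the hinge loss, and the absolute and Huber losses with bounded labels. It also covers label-smoothed binary cross-entropy, after subtracting its minimum. As.~\ref{as.pre} holds for SAM, for the sign and top-entry OP rules listed in~\cite{presam}, and for ASAM and FisherSAM when $D_0$ is finite.

Define the \emph{gain} of the adversary, and a constant $K$, by
\begin{align}
\Gamma_t&=\E\big[\langle\bfg_t,\bfeps_t\rangle\mid\xi_t=1\big]\ge0,\nonumber\\
K&=4M+\frac{\|\bfx_0\|^2}{\eta T}+2\eta\rho^2D_0^2 .\label{eq.K}
\end{align}

\begin{theorem}[Bounded gain]\label{thm.gain}
Let As.~\ref{as.data}--\ref{as.pre} hold, and let $0<\eta\le1/(2\sqrt T)$. For every dataset, width and $\bfx_0$, the iteration \eqref{eq.presam}--\eqref{eq.oracle} satisfies
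\begin{equation*}
\frac1T\sum_{t=0}^{T-1}\Gamma_t\le\frac K\kappa .
\end{equation*}
\end{theorem}

For $\eta=1/(2\sqrt T)$, we have $K\to4M$ as $T$ grows. The radius need not shrink, and the initialization affects only the required training time.

The proof tracks $\|\bfx_t\|^2$ through homogeneity, a device used for gradient flow in~\cite{du2018} and for SAM in~\cite{li2024}. A Taylor expansion is not available, since $\bfeps_t$ can be large and can switch neurons off. The key fact is that a neuron can be switched off under at most one of the two signs of $\xi_t$, and that switching it off adds no outward drift. Under the other sign, the neuron pays its full share of the gain.

\subsection{Why this does not suffice for SAM}
For SAM, $\Gamma_t=\rho\,\E\|\nabla h(\bfx_t;\bfa)\|$. Suppose each unit-norm input activates one neuron of its own, with $|u_j|=\langle\bfw_j,\bfa\rangle=\sqrt{|b|}$, as in~\cite{wen2023}. Then $\|\nabla h\|=\sqrt{2|b|}$ for every $n$. Storing $n$ labels thus costs the same as storing one. To distinguish these cases, the preconditioner should remember how often each neuron fires.

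\section{CountSAM}

\subsection{A CP approach that counts parameters}
Fix a damping $\delta>0$ and $\beta\in[0,1)$. CountSAM sets $\bfC_t=\bfI$, $\bfv_0=\mathbf 0$, and
\begin{subequations}\label{eq.count}
\begin{align}
\bfD_t&=\diag(\bfv_t+\delta)^{1/2},\label{eq.D}\\
\bfv_{t+1}&=\beta\bfv_t+(1-\beta)\,\bfg_t^2/\|\bfD_t^{-1}\bfg_t\| .\label{eq.v}
\end{align}
\end{subequations}
Hence $[\bfeps_t]_i\propto[\bfg_t]_i/([\bfv_t]_i+\delta)$, which follows the inverse-noise principle of infoSAM. The differences are that the noise is estimated by a damped second moment of earlier gradients, and that the radius is measured in the $\bfD_t$-norm, as in FisherSAM~\cite{kim2022}. A running scale also appears in the perturbation of~\cite{bsam}. The weight in~\eqref{eq.v} is of the kind used in robust scatter estimation~\cite{maronna1976}.

To see the purpose of this weight, freeze $\bfx$ and suppose that $\bfv$ is at equilibrium, so that $\bfv=\E[\bfg^2/\|\bfD^{-1}\bfg\|]$. Then
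\begin{equation*}
\E\langle\bfg,\bfeps\rangle=\rho\,\E\|\bfD^{-1}\bfg\|=\rho\sum_i\frac{[\bfv]_i}{[\bfv]_i+\delta}.
\end{equation*}
This is $\rho$ times a smoothed count of the parameters in use. For a network with $k$ neurons it is at most $\rho k(d+1)$, however large the weights are. The identity only motivates the design; the proofs do not assume equilibrium.

Call a neuron \emph{live} at time $t$ if at least one of its $d+1$ entries of $\bfv_t$ exceeds $\delta$, and let $m_t$ be the number of live neurons. Let $h_t$ be the full network at $\bfx_t$, and $\hat h_t$ its live subnetwork, both with outputs clipped to $[-M,M]$. By As.~\ref{as.loss}, clipping never increases the loss. Alg.~\ref{alg.count} collects the steps. Like SAM, it takes two gradients per iteration.

\begin{algorithm}[t]
\caption{CountSAM}\label{alg.count}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bfx_0,\rho,\eta,\kappa,\beta,\delta$; set $\bfv_0=\mathbf 0$
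\For{$t=0,\dots,T-1$}
\State Draw $\bfg_t(\cdot)$ by~\eqref{eq.oracle}, and form $\bfD_t$ by~\eqref{eq.D}
\State $\bfeps_t=\rho\,\bfD_t^{-2}\bfg_t/\|\bfD_t^{-1}\bfg_t\|$
\State $\bfx_{t+1}=\bfx_t-\eta\,\bfg_t(\bfx_t+\bfeps_t)$
\State Compute $\bfv_{t+1}$ by~\eqref{eq.v}
\EndFor
\State \textbf{Output:} $\hat h_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\subsection{Pruning and generalization}

\begin{theorem}[Main result]\label{thm.main}
Let As.~\ref{as.data} and~\ref{as.loss} hold, with $\rho>0$ and $0<\eta\le1/(2\sqrt T)$. Put $N=2K/(\kappa\rho)$, where $K$ is given by~\eqref{eq.K} with $D_0=\delta^{-1/2}$. For every dataset, width and $\bfx_0$, Alg.~\ref{alg.count} satisfies
\begin{align}
\E\,m_\tau&\le N,\label{eq.width}\\
\E\,\frac1n\sum_{i=1}^n\big|\hat h_\tau(\bfa_i)-h_\tau(\bfa_i)\big|&\le N\sqrt{M\delta}.\label{eq.prune}
\end{align}
If the data are i.i.d.\ and $\gamma\in(0,1)$, then with probability at least $1-\gamma$ over $\mathcal D$,
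\begin{align}
\E\,R(\hat h_\tau)\le{}&\E\,R_n(h_\tau)+N\sqrt{M\delta}\nonumber\\
&+C_0M\sqrt{\frac{Nd\log n+\log(2/\gamma)}{n}} .\label{eq.gen}
\end{align}
This holds simultaneously for all widths, initializations and admissible hyperparameters, so these may depend on $\mathcal D$.
\end{theorem}

For example, take $M=1$, $\rho\le1$, $\gamma=1/n$, $\delta=\kappa\rho/n$, and $\eta=1/(2\sqrt T)$. Every $T\ge(2\|\bfx_0\|^2+\rho n/\kappa)^2$ then gives
\begin{equation*}
\E\,m_\tau\le\frac{10}{\kappa\rho},\qquad
\E\big[R(\hat h_\tau)-R_n(h_\tau)\big]\le C_0\sqrt{\frac{d\log n}{\kappa\rho n}} .
\end{equation*}
These bounds contain no width or weight norm, and they do not worsen with longer training.

\textbf{No memorization.} Since $R(\hat h_\tau)\ge R^*$, the expected training loss of the full, unpruned network is at least $R^*$ minus the gap above. This is true even if $\bfx_0$ interpolates random labels. CountSAM therefore also undoes memorization that has already occurred.

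\textbf{The role of $\rho D_0$.} The convergence rate in~\cite{presam} requires $\rho D_0=\mathcal O(T^{-1/2})$, and for this reason that work prefers OP to CP. The error in~\eqref{eq.prune} is instead of order $1/(\rho D_0)$. Our guarantee thus relies on the large perturbations that CP permits on quiet coordinates. In exchange, countSAM need not approach a stationary point of the training loss.

\textbf{Noise and pruning are needed.} With $\kappa=0$ and the Huber loss, every interpolant is a fixed point of~\eqref{eq.presam}. Also, a neuron that is inactive on all training inputs never moves, although it may be large on test inputs. So neither ingredient can be dropped from a statement about every $\bfx_0$.

\textbf{Learned features.} The proofs of \eqref{eq.width} and~\eqref{eq.prune} allow the inputs at step $t$ to be any functions of the past that obey As.~\ref{as.data}. These two bounds therefore apply to a two-layer head on a jointly trained backbone with normalized output, when only the head is perturbed.

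\subsection{One perturbation per minibatch}\label{sec.batch}
When a minibatch shares its perturbation, one example can switch neurons on for another. This can still be controlled if label noise dominates the gradient. At each step, draw $B$ examples $(\bfa^l,b^l)$ uniformly from $\mathcal D$ and $B$ uniform signs $\xi^l$, all independently. Set
\begin{equation*}
\bfg_t(\bfx)=\frac1B\sum_{l=1}^B\big[\ell'(h(\bfx;\bfa^l),b^l)+\sigma\xi^l\big]\nabla h(\bfx;\bfa^l).
\end{equation*}
For cross-entropy this is additive label noise of size $\sigma$. Keep $\bfv_0=\mathbf 0$, \eqref{eq.D} and the descent step. With $\nu=\sigma^2/B$, use the unnormalized rule
\begin{equation}\label{eq.batch}
\bfeps_t=\frac\rho\nu\,\bfD_t^{-2}\bfg_t,\qquad
\bfv_{t+1}=\beta\bfv_t+(1-\beta)\frac{\bfg_t^2}{\nu}.
\end{equation}

\begin{theorem}[Any batch size]\label{thm.batch}
Let As.~\ref{as.data} and~\ref{as.loss} hold, and put $c=\rho B/\delta$. Suppose $\sigma=T^{1/4}\ge\max\{\sqrt B,2c\}$ and $\eta=T^{-3/4}/(16(1+c)^2)$. Then the rule~\eqref{eq.batch} satisfies all conclusions of Thm.~\ref{thm.main}, with
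\begin{equation*}
N=\frac8\rho\Big(4M+\frac{\|\bfx_0\|^2}{\eta T}\Big)
\end{equation*}
and with $N\delta/2$ in place of $N\sqrt{M\delta}$.
\end{theorem}

\section{A separation under label noise}\label{sec.sep}
An algorithm that erases the whole network also has a small generalization gap. We now show that countSAM can keep the signal while discarding the noise, on a problem where no radius lets SAM do so.

Fix $k\ge1$ and $d=k+3$. With probability $1/2$, an example is a \emph{pattern}: $\bfa$ is uniform on $\{\bfe_1,\dots,\bfe_k\}$ and $b=1/4$. Otherwise it is a \emph{circle point}
\begin{equation*}
\bfa(\varphi)=(0,\dots,0,\cos\varphi,\sin\varphi,1)/\sqrt2
\end{equation*}
with $\varphi$ uniform. Its label is $0$, independently corrupted to $1$ with probability $1/3$. Take $\ell(z,b)=|z-b|$, $\ell'=\sgn(z-b)$ and $M=1$. Then $R^*=1/6$. Both algorithms use~\eqref{eq.oracle} with $\kappa=1/4$, and step size $\eta=T^{-2/3}$.

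\begin{theorem}[Separation]\label{thm.sep}
For every $k$ and all sufficiently large $n$, there is an interpolating initialization $\bfx_0(\mathcal D)$ with the following properties.
\begin{enumerate}[leftmargin=.6cm]
\item[(a)] For every radius $\rho\ge0$, which may depend on $\mathcal D$, SAM satisfies
\begin{equation*}
\E_{\mathcal D}\liminf_{T\to\infty}\E\,R(h_\tau)\ge R^*+\frac1{200}.
\end{equation*}
\item[(b)] CountSAM with $\rho=1/(500k)$, $\delta=1/(kn)$ and $\beta=1-T^{-1/3}$ satisfies
\begin{equation*}
\E_{\mathcal D}\limsup_{T\to\infty}\E\,R(\hat h_\tau)\le R^*+C_0k\sqrt{\frac{\log n}n}.
\end{equation*}
Moreover, $\liminf_T\E\,m_\tau\ge1/(500\rho)$ with probability at least $1-1/n$ over $\mathcal D$.
\end{enumerate}
\end{theorem}

Part (a) includes SGD, at $\rho=0$. With a small radius SAM keeps the corrupted labels, and with a large radius it erases the patterns. CountSAM perturbs the frequently used neurons only mildly, so they survive. The last claim in (b) shows that~\eqref{eq.width} has the optimal order in $\rho$.

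\section{Conclusions}
A running noise estimate in the constraint of preSAM limits the number of neurons that a two-layer ReLU network can keep. This gives a distribution-free generalization bound from every initialization, and a separation from SAM in test risk. The results concern a randomly selected iterate and use injected noise. The general theorems bound the gap between test and training risk, but do not promise a small training risk on every problem. Experiments with countSAM, and guarantees for all layers of a deep network, remain open.

\appendices

\section{Proofs of the general bounds}
Write $\bfx^j=(u_j,\bfw_j)$, $z_j=\langle\bfw_j,\bfa\rangle$ and $h^j=u_j(z_j)_+$. The gradient block of neuron $j$ is $\nabla_jh=\one\{z_j>0\}(z_j,u_j\bfa)$. As.~\ref{as.data} and the inequality $|u|z\le z^2+u^2/4$ give
\begin{equation}\label{eq.basic}
\langle\bfx,\nabla h\rangle=2h,\quad \|\nabla h\|\le\|\bfx\|,\quad |h^j|\le\|\nabla_jh\|^2 .
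\end{equation}
If $z^*\in[-M,M]$ minimizes $\ell(\cdot,b)$, convexity gives $\ell'(z,b)(z-z^*)\ge0$. Hence
\begin{equation}\label{eq.sign}
\sgn(\ell'(z,b))\,z\ge-M\quad\text{whenever }\ell'(z,b)\ne0 .
\end{equation}

\subsection{Useful lemmas}

\begin{lemma}\label{lem.euler}
Fix $\bfx$ and $\bfa$, a sign $s$, and a diagonal $\bfP\succeq0$. Let $\bfJ=\nabla h(\bfx;\bfa)$ and $\bfx'=\bfx+s\bfP\bfJ$. Let $q_j\ge0$ be the contribution of neuron $j$ to $\langle\bfJ,\bfP\bfJ\rangle$. Then, for every $j$,
\begin{align}
s\,h^j(\bfx')&\ge s\,h^j(\bfx),\label{eq.mono}\\
s\langle\bfx^j,\nabla_jh(\bfx')\rangle&\ge2s\,h^j(\bfx)+q_j\one\{su_j\ge0\}.\label{eq.euler}
\end{align}
\end{lemma}
\begin{proof}
Drop the index $j$. If $z\le0$, the neuron is not perturbed and all terms vanish. Suppose $z>0$. Let $p_1$ be the entry of $\bfP$ for $u$, and let $p_2=\langle\bfa,\bfP_{\bfw}\bfa\rangle$, where $\bfP_{\bfw}$ is the block for $\bfw$. Then
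\begin{equation*}
q=p_1z^2+p_2u^2,\quad u'=u+sp_1z,\quad z'=z+sp_2u .
\end{equation*}
If $z'>0$, both claims follow from
\begin{align*}
s(u'z'-uz)&=p_2u^2+p_1zz'\ge0,\\
\langle\bfx^j,\nabla_jh(\bfx')\rangle&=uz'+u'z=2uz+sq .
\end{align*}
If $z'\le0$, then $su<0$. In this case the left sides of \eqref{eq.mono} and~\eqref{eq.euler} are zero, and the right sides are negative.
\end{proof}

\begin{lemma}\label{lem.rec}
Let $X_t,Y_t,\lambda,A\ge0$ satisfy $X_{t+1}\le(1+\lambda)X_t+A-Y_t$ for $t<T$, with $\lambda T\le1/2$. Then $\sum_{t<T}Y_t$ and $\max_{t\le T}X_t$ are both at most $2(X_0+AT)$.
\end{lemma}
\begin{proof}
Divide by $(1+\lambda)^{t+1}$, sum over $t$, and use $(1+\lambda)^T\le e^{1/2}<2$.
\end{proof}

The next lemma uses the logarithmic potential known from analyses of adaptive methods~\cite{defossez2022}. Here it supplies a lower bound.

\begin{lemma}\label{lem.log}
Let $v_0=0$ and $v_{t+1}=\beta v_t+(1-\beta)y_t$, with $y_t\ge0$. Then
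\begin{equation*}
\sum_{t<T}\frac{v_t}{v_t+\delta}\le\sum_{t<T}\frac{y_t}{v_t+\delta}.
\end{equation*}
\end{lemma}
\begin{proof}
Since $\log(1+y)\le y$,
\begin{equation*}
0\le\log\frac{v_T+\delta}{\delta}\le\sum_{t<T}\frac{v_{t+1}-v_t}{v_t+\delta}=(1-\beta)\sum_{t<T}\frac{y_t-v_t}{v_t+\delta}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem.vc}
With probability at least $1-\gamma$ over i.i.d.\ data, for every $k\ge0$ and every clipped network $h$ with at most $k$ neurons,
\begin{equation*}
R(h)\le R_n(h)+C_0M\sqrt{\frac{kd\log n+\log(2/\gamma)}n}.
\end{equation*}
\end{lemma}
\begin{proof}
We use three standard results.
\begin{enumerate}[leftmargin=.6cm]
\item[i)] ReLU networks with $W$ parameters and $L$ layers have pseudodimension $\mathcal O(WL\log W)$~\cite{bhlm2019}. Clipping is monotone, so it does not increase the pseudodimension.
\item[ii)] A class of $[-M,M]$-valued functions of pseudodimension $V$ has Rademacher complexity $\mathcal O(M\sqrt{V/n})$~\cite[Thm.~2.6.7 and Cor.~2.2.8]{vdvw}.
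\item[iii)] For a $1$-Lipschitz loss with values in $[0,2M]$, with probability at least $1-\gamma'$, the supremum of $R-R_n$ is at most twice the expected Rademacher complexity plus $2M\sqrt{2\log(2/\gamma')/n}$~\cite[Thm.~26.5 and Lemma~26.9]{ssbd}.
\end{enumerate}
For $kd<n$, apply these with $W=k(d+1)$, $L=2$ and $\gamma'=\gamma2^{-k-1}$, and take a union bound. The class for $k=0$ is a single function. For $kd\ge n$, the claim holds because $R(h)\le2M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.gain}}
\begin{proof}
Condition on the past and on the sampled example $(\bfa,b)$. Let $\bfJ=\nabla h(\bfx_t;\bfa)$ and $S=\langle\bfx_t,\bfg_t(\bfx_t+\bfeps_t)\rangle$.

Suppose first that $\xi_t=0$. If $\ell'(h(\bfx_t;\bfa),b)=0$, then $\bfeps_t=\mathbf 0$ and $S=0$. Otherwise let $s$ be the sign of this derivative. By As.~\ref{as.pre}, $\bfeps_t=s\bfP\bfJ$ for a diagonal $\bfP\succeq0$. By~\eqref{eq.mono} and the monotonicity of $\ell'$, the loss derivative at $\bfx_t+\bfeps_t$ equals $s\omega$ for some $\omega\in(0,1]$. Summing~\eqref{eq.euler} over neurons and using~\eqref{eq.sign} gives
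\begin{equation}\label{eq.clean}
S\ge2\omega s\,h(\bfx_t;\bfa)\ge-2M .
\end{equation}

Next, the outcomes $\xi_t=\pm1$ have the same $|\bfg_t|$. They therefore have perturbations $\pm\bfP\bfJ$ with a common $\bfP$. Add~\eqref{eq.euler} over both signs and all neurons. The terms $\pm2h^j$ cancel, and each $q_j$ appears at least once. Thus
\begin{equation}\label{eq.noisy}
S|_{\xi_t=1}+S|_{\xi_t=-1}\ge\langle\bfJ,\bfP\bfJ\rangle=\langle\bfg_t,\bfeps_t\rangle|_{\xi_t=1}.
\end{equation}
Combining \eqref{eq.clean} and~\eqref{eq.noisy} yields $\E S\ge\kappa\Gamma_t-2M$.

By \eqref{eq.basic} and $\|\bfeps_t\|\le\rho D_0$, we have $\|\bfg_t(\bfx_t+\bfeps_t)\|^2\le2\|\bfx_t\|^2+2\rho^2D_0^2$. So $X_t=\E\|\bfx_t\|^2$ satisfies
\begin{equation*}
X_{t+1}\le(1+2\eta^2)X_t+4M\eta+2\eta^2\rho^2D_0^2-2\eta\kappa\Gamma_t .
\end{equation*}
Since $2\eta^2T\le1/2$, Lemma~\ref{lem.rec} gives $2\eta\kappa\sum_t\Gamma_t\le2\eta TK$.
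\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}
\begin{proof}
CountSAM obeys As.~\ref{as.pre} with $D_0=\delta^{-1/2}$. Put $\bfJ_{t,i}=\nabla h(\bfx_t;\bfa_i)$. Since $\bfD_t$ is determined by the past, $\Gamma_t=\rho\,\E\frac1n\sum_i\|\bfD_t^{-1}\bfJ_{t,i}\|$. Thm.~\ref{thm.gain} therefore gives
\begin{equation}\label{eq.budget}
\E\,\frac1n\sum_{i=1}^n\|\bfD_\tau^{-1}\bfJ_{\tau,i}\|\le\frac N2 .
\end{equation}

Each live neuron has a coordinate $l$ with $[\bfv_t]_l/([\bfv_t]_l+\delta)>1/2$. Applying Lemma~\ref{lem.log} to every coordinate of~\eqref{eq.v} gives
\begin{equation*}
\frac12\sum_{t<T}m_t\le\sum_{t<T}\sum_l\frac{[\bfv_t]_l}{[\bfv_t]_l+\delta}\le\sum_{t<T}\|\bfD_t^{-1}\bfg_t\| .
\end{equation*}
The vector $\bfg_t$ is the sampled $\bfJ_{t,i}$ times a scalar in $[-1,1]$. Taking expectations and using~\eqref{eq.budget} proves~\eqref{eq.width}.

On a neuron that is not live, all diagonal entries of $\bfD_t^2$ are at most $2\delta$. By~\eqref{eq.basic},
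\begin{equation}\label{eq.dead}
\sum_{j\text{ not live}}|h^j(\bfx_t;\bfa_i)|\le2\delta\|\bfD_t^{-1}\bfJ_{t,i}\|^2 .
\end{equation}
The difference $|\hat h_t(\bfa_i)-h_t(\bfa_i)|$ is at most the right side of~\eqref{eq.dead}, and also at most $2M$. It is thus at most their geometric mean $2\sqrt{M\delta}\,\|\bfD_t^{-1}\bfJ_{t,i}\|$. Together with~\eqref{eq.budget}, this proves~\eqref{eq.prune}.

Finally, work on the event of Lemma~\ref{lem.vc}, which does not involve the algorithm. Apply the lemma to $\hat h_\tau$ with $k=m_\tau$, and take expectations. Jensen's inequality and~\eqref{eq.width} bound the square root. The Lipschitz property and~\eqref{eq.prune} give $\E R_n(\hat h_\tau)\le\E R_n(h_\tau)+N\sqrt{M\delta}$. This proves~\eqref{eq.gen}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.batch}}
\begin{proof}
Condition on the past and on the minibatch, and drop the index $t$. Here $\bfeps=\bfP\bfg$ with $\bfP=(\rho/\nu)\bfD^{-2}$, and $\|\bfP\|\le c/\sigma^2$. Since $\sigma\ge\max\{1,2c\}$, \eqref{eq.basic} gives
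\begin{equation}\label{eq.sizes}
\|\bfeps\|\le\frac{2c}\sigma\|\bfx\|\le\|\bfx\|,\qquad\|\bfg(\bfx+\bfeps)\|\le4\sigma\|\bfx\| .
\end{equation}
Let $G^l=\langle\bfx,\nabla h(\bfx+\bfeps;\bfa^l)\rangle$ and $F^l=h(\bfx+\bfeps;\bfa^l)$. Then
\begin{equation*}
\langle\bfx,\bfg(\bfx+\bfeps)\rangle=\frac1B\sum_{l=1}^B\big[\ell'(F^l,b^l)+\sigma\xi^l\big]G^l .
\end{equation*}
By~\eqref{eq.basic}, $G^l=2F^l-\langle\bfeps,\nabla h(\bfx+\bfeps;\bfa^l)\rangle$. So \eqref{eq.sign} and~\eqref{eq.sizes} imply
\begin{equation}\label{eq.b1}
\ell'(F^l,b^l)\,G^l\ge-2M-4c\|\bfx\|^2/\sigma .
\end{equation}

For the noise term, fix $l$ and put $\xi=\xi^l$ and $\bfJ=\nabla h(\bfx;\bfa^l)$. Decompose
\begin{equation*}
\bfeps=\bfeps^0+\bfeps^1+\xi\frac\sigma B\bfP\bfJ .
\end{equation*}
The vector $\bfeps^0$ collects the $\ell'$ terms. It is deterministic, and $\|\bfeps^0\|\le c\|\bfx\|/\sigma^2$. The vector $\bfeps^1$ collects the other signs, so it is symmetric and independent of $\xi$.

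Consider a neuron with output weight $u$ and preactivation $z$ on $\bfa^l$. If $z\le0$, its contribution to $G^l$ does not depend on $\xi$, and adds nothing to $\E[\xi G^l]$. Suppose $z>0$, and let $\bfeps$ change $u$ by $\alpha$ and $z$ by $\zeta$. Its contribution to $G^l$ is
\begin{equation}\label{eq.four}
u(z+\zeta)_++uz\one\{z+\zeta>0\}+\alpha z-\alpha z\one\{z+\zeta\le0\}.
\end{equation}
With $p_1,p_2$ as in Lemma~\ref{lem.euler}, we have $\zeta=\zeta^0+\zeta^1+\xi\sigma p_2u/B$, where $\zeta^0,\zeta^1$ come from $\bfeps^0,\bfeps^1$. The part of $\alpha$ that depends on $\xi$ is $\xi\sigma p_1z/B$. We multiply each term of~\eqref{eq.four} by $\xi$ and take its mean.

For the first term, put $\theta=\sigma p_2|u|/B$ and $\chi(y)=(y+\theta)_+-(y-\theta)_+$. The function $\chi$ is nondecreasing and $1$-Lipschitz, and $\chi(y)+\chi(-y)=2\theta$. By symmetry $\E\chi(\zeta^1)=\theta$. Therefore
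\begin{equation*}
\E[\xi u(z+\zeta)_+]=\frac{|u|}2\E\chi(z+\zeta^0+\zeta^1)\ge\frac{|u|}2(\theta-|\zeta^0|).
\end{equation*}
The second term is nondecreasing in $\xi$, so it contributes at least zero. The third contributes $\sigma p_1z^2/B$. The fourth has magnitude at most $|\alpha\zeta|\le(\alpha^2+\zeta^2)/2$. Summing over neurons gives
\begin{align}
\sigma\E[\xi G^l]&\ge\frac\nu2\langle\bfJ,\bfP\bfJ\rangle-\frac\sigma2\|\bfx\|\|\bfeps^0\|-\frac\sigma2\E\|\bfeps\|^2\nonumber\\
&\ge\frac\rho2\|\bfD^{-1}\bfJ\|^2-\Big(\frac c2+2c^2\Big)\frac{\|\bfx\|^2}\sigma .\label{eq.b2}
\end{align}

Now remove the conditioning. Let $X_t=\E\|\bfx_t\|^2$ and $Q_t=\E\frac1n\sum_i\|\bfD_t^{-1}\bfJ_{t,i}\|^2$. From \eqref{eq.sizes}, \eqref{eq.b1}, \eqref{eq.b2} and $9c/2+2c^2\le3(1+c)^2$,
\begin{align*}
X_{t+1}&\le(1+\lambda)X_t+4M\eta-\eta\rho Q_t,\\
\lambda&=6\eta(1+c)^2/\sigma+16\eta^2\sigma^2\le7/(16T).
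\end{align*}
Lemma~\ref{lem.rec} gives $\frac1T\sum_tQ_t\le N/4$.

The signs are independent with mean zero, and $\nu\ge1$. Hence $\E\|\bfD_t^{-1}\bfg_t\|^2\le(1+\nu)Q_t\le2\nu Q_t$. Applying Lemma~\ref{lem.log} to~\eqref{eq.batch} now yields $\E m_\tau\le\frac4T\sum_tQ_t\le N$. By~\eqref{eq.dead}, the mean pruning error is at most $\frac{2\delta}T\sum_tQ_t\le N\delta/2$. The risk bound follows from Lemma~\ref{lem.vc} as before.
\end{proof}

\section{Proof of the separation}

\subsection{The initialization}
We adapt the memorizing construction of~\cite{wen2023}. For each $j\le k$, take a \emph{pattern neuron}
\begin{equation*}
u=\tfrac12,\qquad\bfw=\tfrac12\bfe_j-\sum_{l\le k,\,l\ne j}\bfe_l-\bfe_d .
\end{equation*}
For a training circle point $\bfa(\varphi_i)$, let $\Delta_i$ be the angular distance to the nearest other one, or $\pi$ if there is none. Almost surely $\Delta_i>0$. Put $\Lambda_i=2/(1-\cos\Delta_i)$. If $b_i=1$, take a \emph{circle neuron} with $u=1$ and
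\begin{equation*}
\bfw=\bfa(\varphi_i)+\sqrt2\Lambda_i(\mathbf 0,\cos\varphi_i,\sin\varphi_i,-1)-\sum_{l\le k}\bfe_l .
\end{equation*}
If $(u-1)\bfa(\varphi_i)$ is added to this $\bfw$, the preactivation at angle $\varphi_i+\psi$ becomes
\begin{equation}\label{eq.cap}
u\,\frac{1+\cos\psi}2-\Lambda_i(1-\cos\psi).
\end{equation}
This equals $u$ at $\psi=0$, and is at most $u-2$ at every other training circle point. So the initial network interpolates $\mathcal D$.

A neuron is perturbed or updated only if it is active on the sampled input, and its weight update is parallel to that input. By induction, under both algorithms, pattern neuron $j$ never fires on another pattern or on the circle. Likewise, circle neurons never fire on a pattern.

Let $\mathcal A$ be the event that every pattern has empirical frequency at least $1/(4k)$, and that there are at least two circle points. By a Chernoff bound, $\mathbb P(\mathcal A^c)\le ke^{-n/(16k)}+(n+1)2^{-n}$. Take $n>6400k$ large enough that this is at most $1/n$. Unless $\E_{\mathcal D}$ appears, fix $\mathcal D\in\mathcal A$ and let $T\to\infty$.

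\subsection{A neuron with an input of its own}
Suppose a neuron fires on only one distinct training input, and no other neuron fires there. Let this input have label $b$ and empirical frequency $\mu$. Suppose also that the neuron's output weight and preactivation both equal $u_t>0$. When the input is sampled, SAM perturbs both by $s_tr_t$, where $r_t=\rho/\sqrt2$. The sign $s_t$ equals $\sgn(u_t-\sqrt b)$ with probability $3/4$, and is opposite otherwise. By~\eqref{eq.mono}, the second gradient carries the same sign. Hence both quantities become
\begin{equation}\label{eq.chain}
u_{t+1}=u_t-\eta s_t(u_t+s_tr_t)_+ .
\end{equation}
They are unchanged when another input is sampled.

Under countSAM, a pattern neuron has just two nonzero gradient entries, and they are equal. The corresponding entries of $\bfv_t$ thus share a value $v_t$. Equation~\eqref{eq.chain} holds again, now with
\begin{equation}\label{eq.vchain}
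r_t=\frac\rho{\sqrt{2(v_t+\delta)}},\quad v_{t+1}=\beta v_t+(1-\beta)I_tu_t\sqrt{\frac{v_t+\delta}2},
\end{equation}
where $I_t$ indicates that the pattern is sampled. In both cases $r_t$ is determined by the past and is bounded independently of $T$.

\begin{lemma}\label{lem.stay}
Let $u_0=\sqrt b$, and fix $\varepsilon,\bar r>0$ with $\sqrt b-\varepsilon>2\bar r$. Let $T'\le T$ be a stopping time before which the dynamics above hold and $|u_t-\sqrt b|\le\varepsilon$. Let $t_0$ be deterministic with $\eta t_0\to0$. Suppose that, with probability tending to one, $r_t\le\bar r$ for all $t_0\le t<T'$. Then $\mathbb P(|u_{T'}-\sqrt b|>\varepsilon)\to0$.
\end{lemma}
\begin{proof}
Split the stopped process into its predictable drift and a martingale. The increments of both are $\mathcal O(\eta)$. Since $\eta^2T\to0$, Doob's inequality shows that the martingale tends to zero uniformly on $[0,T]$, in probability. When $r_t\le\bar r$, the drift equals
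\begin{equation*}
-\eta\mu\Big(\frac{u_t}2\sgn(u_t-\sqrt b)+r_t\Big),
\end{equation*}
which points toward $\sqrt b$ whenever $u_t\neq\sqrt b$.

If $|u_{T'}-\sqrt b|>\varepsilon$, consider the last passage from distance $\varepsilon/2$ to distance $\varepsilon$. For large $T$, it begins after $t_0$ and stays on one side of $\sqrt b$. On the event in the hypothesis, the drift opposes this passage. The martingale must then move by at least $\varepsilon/2-\mathcal O(\eta)$, which has vanishing probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.sep}(a)}
\begin{proof}
Put $r=\rho/\sqrt2$ and $Z=\sum_{i:\,b_i=1}\Delta_i/(60\pi)$. Since $\sum_i\Delta_i\le2\pi$, we have $Z\le1/30$. We show that on $\mathcal A$ the limiting excess risk is at least $Z$, for every $r$. Note that the conditional excess risk is nonnegative at every input.

\emph{Case $r\le1/3$.} Stop when some circle neuron first leaves $u\in[0.9,1.1]$, or at $T$. Until then, \eqref{eq.cap} shows that each one fires only on its own training input. Apply Lemma~\ref{lem.stay} with $\varepsilon=1/10$, $\bar r=1/3$ and $t_0=0$ to each of these finitely many neurons. With probability tending to one, none of them leaves the interval by time $T$.

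For $|\psi|\le\Delta_i/5$, we have $(1+\cos\psi)/2\ge0.9$ and
\begin{equation*}
\Lambda_i(1-\cos\psi)=\frac{2\sin^2(\psi/2)}{\sin^2(\Delta_i/2)}\le\frac{2(\Delta_i/10)^2}{(\Delta_i/\pi)^2}<0.2 .
\end{equation*}
On this arc the neuron outputs at least $0.9(0.81-0.2)>1/2$, and all other outputs are nonnegative. A prediction $y\in[0,1]$ on the circle has conditional excess risk $y/3$. The arcs are disjoint, and have probabilities $\Delta_i/(10\pi)$. So the excess risk is at least $Z$.

\emph{Case $r>1/3$.} Consider a pattern neuron when its input is sampled. For $0<u<1/2$, the mean change in~\eqref{eq.chain} is
\begin{equation*}
\eta\max\{-(u+r)/4,\ u/2-r\}\le-\eta/12 .
\end{equation*}
For $u\ge1/2$ it is at most $-\eta/4$. The first nonpositive value of $u$ is at least $-\eta r$. By optional stopping, the expected time to reach it is at most $12(1/2+\eta r)/(\eta\mu)=o(T)$. From then on the neuron is inactive forever. With probability tending to one, $h_\tau$ therefore vanishes on all patterns. This costs excess risk $1/8\ge Z$.

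It remains to average over $\mathcal D$. Given $n_c\ge2$ circle points, $\mathbb P(\Delta_i>y)=(1-y/\pi)^{n_c-1}$ for $y\in[0,\pi]$. So $\Delta_i$ has mean $\pi/n_c$. The labels are independent of the angles, and $\mathcal A$ depends only on counts. Hence $\E_{\mathcal D}[Z\one_{\mathcal A}]=\mathbb P(\mathcal A)/180\ge1/200$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.sep}(b)}
\begin{proof}
\emph{The patterns are kept.} Fix a pattern neuron and $0<\varepsilon\le1/10$. Stop when $|u_t-1/2|>\varepsilon$, or at $T$. Before that time, $u_t\sqrt{(v_t+\delta)/2}\ge(\sqrt{v_t}+\sqrt\delta)/5$. For large $T$ we have $1-\beta\le20\sqrt\delta$, and then~\eqref{eq.vchain} implies
\begin{equation*}
\sqrt{v_{t+1}}\ge\beta\sqrt{v_t}+(1-\beta)I_t/10,
\end{equation*}
as one checks by squaring. It follows that $\sqrt{v_t}\ge\bar I_t/10$, where $\bar I_t=(1-\beta)\sum_{t'<t}\beta^{t-1-t'}I_{t'}$.

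The $I_t$ are i.i.d.\ with mean $\mu\ge1/(4k)$. For $t\ge t_0=\lceil2T^{1/3}\rceil$, the mean of $\bar I_t$ is at least $3\mu/4$, and its squared weights sum to at most $T^{-1/3}$. By Hoeffding's inequality, $\bar I_t\ge\mu/2$ for all $t_0\le t<T$, except with probability at most $Te^{-\mu^2T^{1/3}/8}\to0$. On this event, from $t_0$ until the stopping time,
\begin{equation*}
v_t\ge(80k)^{-2}>\delta,\qquad r_t\le80k\rho/\sqrt2<1/8 .
\end{equation*}
Lemma~\ref{lem.stay} now applies with $\bar r=1/8$. Since $\varepsilon$ is arbitrary, the expected clipped training loss on the patterns tends to zero. Also, all $k$ pattern neurons are live at time $\tau$ with probability tending to one. This gives $\liminf_T\E m_\tau\ge k=1/(500\rho)$.

\emph{The training loss on the circle.} Let $X_t$ be the expected squared norm of the circle neurons. With sums over the training circle points, put
\begin{equation*}
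L_t=\E\,\frac1n\sum_i|h(\bfx_t;\bfa_i)-b_i|,\qquad L^0=\frac1n\sum_ib_i .
\end{equation*}
Repeat the proof of Thm.~\ref{thm.gain} for these neurons, which move only when a circle point is sampled. In~\eqref{eq.clean} we now have $\omega=1$ and $sh\ge|h-b|-b$. Clean steps have probability $1/2$, and the right side of~\eqref{eq.noisy} is nonnegative. Therefore
\begin{equation*}
X_{t+1}\le X_t-2\eta(L_t-L^0)+2\eta^2(X_t+\rho^2/\delta).
\end{equation*}
Lemma~\ref{lem.rec} gives $\max_tX_t=\mathcal O(\eta T)$. Summing the recursion then yields
\begin{equation*}
\frac1T\sum_{t<T}L_t\le L^0+\frac{X_0}{2\eta T}+\mathcal O(\eta^2T).
\end{equation*}
Both error terms vanish. With the first part, this shows $\limsup_T\E R_n(h_\tau)\le L^0$ on $\mathcal A$.

\emph{The test risk.} Apply~\eqref{eq.gen} with $\gamma=1/n$. Here $K\to4$, $N\to16000k$, $\delta=1/(kn)$ and $d\le4k$. Except on an event of probability at most $2/n$,
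\begin{equation*}
\limsup_{T\to\infty}\E R(\hat h_\tau)\le L^0+C_0k\sqrt{\log n/n}.
\end{equation*}
On the exceptional event the risk is at most $2$. Since $\E_{\mathcal D}L^0=1/6=R^*$, the claim follows.
\end{proof}

\end{document}
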